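# Approximation Thresholds for Decision Trees with Belief Functions – A Reduction to Total Ignorance

Claude

*Autonomous unpublished manuscript*

## Abstract

The XEU rule of Fargier and Pomeret-Coquot [2024] separates knowledge, described by a mass function, from the attitude towards ignorance, described by an aggregator. We determine how well such rules can be optimized in decision trees with belief functions. The answer is given by the gap, under total ignorance, between a mixed strategy and its Kuhn-equivalent behavior strategy. For a finite utility scale, one polynomial-time algorithm attains this bound for every efficiently computable additive XEU rule. Another approaches it for every continuous rule when the horizon and the size of the focal sets are also bounded. Under the Exponential Time Hypothesis, no polynomial-time algorithm does better, for any continuous rule and any horizon. Assuming only P ≠ NP, we show that the pignistic rule is the only tractable additive rule with an idempotent aggregator, and we find the exact approximation ratio of the Hurwicz rule at every horizon, for nonnegative utilities and unrestricted focal sets.

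## 1 INTRODUCTION

Algebraic decision theory treats many decision rules at once, in the hope that algorithms can be designed and analyzed for all of them together [Chu and Halpern, 2004]. Fargier and Pomeret-Coquot [2024] brought non-decomposable measures into this program. Their XEU rule applies an aggregator $\mathbf f$ to the utilities reached on each focal set, and then combines the results according to the masses. The Choquet, pignistic and Jaffray rules differ only in $\mathbf f$. These authors leave open the tractability of the resulting optimization problems.

The central such problem is the choice of a strategy in a decision tree. Backward induction solves it for expected utility. For non-decomposable measures, the results we know of establish the hardness of one criterion at a time. They do not say what a polynomial-time algorithm can still guarantee.

This paper answers that question for belief functions. Kuhn [1953] showed that a mixed strategy can be replaced by independent randomizations at the decision nodes without changing the distribution of the outcome in any one state. An aggregator looks at several states together, so it can notice the replacement. We prove that the loss it suffers, measured under *total ignorance*, is the loss that polynomial-time planning suffers under *arbitrary* belief functions.

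The algorithmic half of this statement holds under the finiteness conditions of Theorems 2 and 3. The hardness half, which is the main contribution, holds for every continuous rule under the Exponential Time Hypothesis (ETH). It needs a new reduction, because a decision maker (DM) remembers everything she has observed.

Section 2 presents the model and earlier work. Section 3 gives the algorithms and the matching lower bound. Section 4 derives the thresholds of particular rules. All proofs are in the Appendix.

## 2 BACKGROUND AND MOTIVATIONS

### 2.1 DECISION TREES AND XEU

Let $U\subseteq\mathbb Q$ be a utility scale and $\Omega$ a finite set of states. A belief function is given by a list of nonempty *focal sets* $B\subseteq\Omega$ with positive rational masses $m(B)$ summing to 1 [Shafer, 1976]. *Total ignorance* is the case $m(\Omega)=1$.

**Definition 1** (Sequential problem). *A sequential problem is an explicitly given triple $(\Omega,T,m)$, where $T$ is a finite rooted tree. Each leaf carries a utility in $U$. Each inner node is either a decision node or an observation node, and an observation node carries a map from $\Omega$ to its children.*

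The *horizon* is the largest number of decision nodes on a path from the root. The *width* is the largest size of a focal set. For $h,k\in\{1,2,\dots,\infty\}$, let $\mathcal C_{h,k}$ be the class of problems of horizon at most $h$ and width at most $k$.

A *strategy* $s$ selects a child at every decision node. It *allows* a node $v$ if all its choices above $v$ lead towards $v$. Similarly, $\Omega_v$ is the set of states that all observations above $v$ send towards $v$. Following $s$ in state $\omega$ leads to a leaf, whose utility is $\chi_s(\omega)$. We write $\chi_s(B)$ for the multiset of utilities reached on $B$.

**Definition 2** (Profile, rule). *The profile of $s$ is the probability distribution on multisets*
$$p_s(X)=\sum_{B:\,\chi_s(B)=X}m(B).$$
*A rule is a real function $\Psi$ of finitely supported distributions on multisets. It is continuous if it is continuous on the distributions supported in any given finite set. It is additive if $\Psi(p)=\sum_Xp(X)\mathbf f(X)$ for a rational-valued aggregator $\mathbf f$.*

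Additive rules are continuous. They are the XEU rules with $\boxplus=\oplus=+$ and $\otimes=\times$:
$$\Psi(p_s)=\sum_B m(B)\,\mathbf f(\chi_s(B)).$$
More generally, any score that depends only on the belief function induced on utilities is a rule. This is the numerical form of the restricted uniformity condition of Fargier and Pomeret-Coquot [2024]. For instance, the Choquet integral with respect to a continuous distortion of the belief function is a continuous rule.

Strategies are compared at the root, as in resolute choice [McClennen, 1990], and $\mathrm{OPT}=\max_s\Psi(p_s)$. Throughout, $U,h,k$ and $\Psi$ are fixed, algorithms are deterministic, and $\|\cdot\|$ is the maximum norm.

### 2.2 HARDNESS AND APPROXIMATION

For decision trees with sets of probabilities, Jeantet and Spanjaard [2009] prove that Hurwicz optimization is NP-hard in the non-separable case. Fargier et al. [2011] prove that even evaluating a strategy is intractable for the maxmin rule. In a different model, Camara [2022] derives separability of preferences from tractability.

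Exact approximation thresholds are known for several one-stage problems. They include maximum coverage [Feige, 1998] and concave coverage [Barman et al., 2021]. By reduction from Unique Games, Raghavendra [2008] obtains them for all constraint satisfaction problems over a fixed domain. Our theorem has the same form as his, since every bad example for one relaxation becomes a hardness result. In a decision tree, however, the number of actions is unbounded and later decisions depend on earlier ones.

Our lower bounds start from the following problem.

**Definition 3** (Projection game). *A projection game has questions $e\in E$ with nonempty label sets $\Lambda_e$, variables $j\in J$ with label set $\Lambda$, and a set $R\subseteq E\times J$ with maps $\pi_{e,j}:\Lambda_e\to\Lambda$. Its value is the maximum, over labelings $b$ of the questions and $w$ of the variables, of the fraction of pairs in $R$ with $\pi_{e,j}(b(e))=w(j)$.*

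ETH states that 3SAT on $n$ variables cannot be solved in time $2^{o(n)}$.

**Theorem 1** ([Arora et al., 1998, Raz, 1998, Guruswami et al., 2024]). *Fix $\eta\in(0,1)$, and consider distinguishing games of value 1 from games of value at most $\eta$.*

1. *This is NP-hard, even with label sets of constant size.*
2. *Under ETH, it cannot be done in time $F(|J|)N^{O(1)}$ for any computable $F$, where $N$ is the size of the game.*

## 3 FROM TOTAL IGNORANCE TO APPROXIMABILITY

### 3.1 THE KUHN SET

A *mixed strategy* $\sigma$ is a rational probability distribution on strategies. Its profile $p_\sigma$ is the average of their profiles. Let $y_\sigma(v)$ be the probability that $v$ is allowed.

**Definition 4** (Behavior version). *The behavior version $\hat\sigma$ of $\sigma$ chooses independently at all decision nodes. At $d$ it selects the child $a$ with probability $y_\sigma(a)/y_\sigma(d)$, or the first child if $y_\sigma(d)=0$.*

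These ratios telescope along a path, so $y_{\hat\sigma}=y_\sigma$. Hence the utility in each single state has the same distribution under $\sigma$ and $\hat\sigma$. This is Kuhn's equivalence. Its limits under ambiguity have been studied by Aryal and Stauber [2014]. What matters here is that it does not preserve profiles.

**Example 1.** *The DM is totally ignorant about two states. She learns the state and then chooses utility 0 or 1. Let $\sigma$ make the same choice in both states according to a fair coin, and let $\sigma'$ make opposite choices in the same way. Their common behavior version tosses two independent coins. With $\mathbf f=\min$, the score of $\sigma$ falls from $1/2$ to $1/4$. With $\mathbf f=\max$, the score of $\sigma'$ falls from $1$ to $3/4$. With $\mathbf f=\mathrm{mean}$, nothing is lost.*

**Definition 5** (Kuhn set). *A test is a sequential problem with total ignorance, together with a mixed strategy $\sigma$. Its pair is $(p_\sigma,p_{\hat\sigma})$. The Kuhn set $\mathcal K_{h,k}$ consists of the rational convex combinations of pairs of tests in $\mathcal C_{h,k}$.*

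This set depends on neither a rule nor a mass function.

**Definition 6** (Kuhn curve and ratio). *The Kuhn curve of $\Psi$ is*
$$\Gamma(c)=\inf\{\Psi(\hat p): (p,\hat p)\in\mathcal K_{h,k},\ \Psi(p)\ge c\}.$$
*If $\Psi\ge0$ and $\Psi$ is not identically zero on $\mathcal C_{h,k}$, its Kuhn ratio is*
$$\kappa=\inf\{\Psi(\hat p)/\Psi(p):(p,\hat p)\in\mathcal K_{h,k},\ \Psi(p)>0\}.$$

For an additive rule, single tests suffice to compute $\kappa$.

### 3.2 TWO GENERIC ALGORITHMS

We relax the problem by letting each focal set use its own mixed strategy, provided all of them have the same behavior version. We then play that behavior version. The relaxation combines the sequence form [von Stengel, 1996] with the linear description of dynamic programs [Martin et al., 1990]. The rounding is a top-down one, as in [Garg et al., 2000].

**Theorem 2.** *Let $\Psi$ be additive, with $\mathbf f$ computable in polynomial time. Suppose that $U$ is finite, or that $k$ is finite, or that $\mathbf f(X)$ depends only on $\min X$ and $\max X$. On $\mathcal C_{h,k}$, a polynomial-time algorithm returns a strategy of score at least $\Gamma(\mathrm{OPT})$, and at least $\kappa\cdot\mathrm{OPT}$ when $\kappa$ is defined.*

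The horizon may be unbounded here. When all three parameters are finite, additivity can be dropped.

**Theorem 3.** *Let $U,h,k$ be finite, let $\Psi$ be continuous, and fix $\varepsilon>0$. On $\mathcal C_{h,k}$, a polynomial-time algorithm returns a strategy of score at least $\Gamma(\mathrm{OPT}-\varepsilon)-\varepsilon$.*

### 3.3 OPTIMALITY OF THE ALGORITHMS

A test may be trivial to solve, as Example 1 is. Nevertheless, every test can be turned into hard problems with the same gap, the same horizon and the same width.

**Theorem 4.** *Assume ETH. Let $(p,\hat p)\in\mathcal K_{h,k}$ and $0<\varepsilon<\|p-\hat p\|$. No polynomial-time algorithm distinguishes the following two cases on $\mathcal C_{h,k}$:*

- *some strategy has profile exactly $p$;*
- *every strategy has a profile within $\varepsilon$ of $\hat p$.*

*This holds for problems that use only the utilities and focal set sizes of the tests composing $(p,\hat p)$.*

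The optimality of the algorithms follows for all continuous rules at once.

**Theorem 5.** *Assume ETH and let $\Psi$ be continuous. On $\mathcal C_{h,k}$:*

1. *if $\Gamma(c)<c'<c$, no polynomial-time algorithm distinguishes $\mathrm{OPT}\ge c$ from $\mathrm{OPT}\le c'$;*
2. *if $\kappa$ is defined, no polynomial-time algorithm guarantees a constant ratio greater than $\kappa$.*

For the rules of Theorem 2, the best guarantee is therefore exactly $\Gamma$, and the best ratio is exactly $\kappa$. For those of Theorem 3, the two bounds meet as $\varepsilon\to0$, except possibly at the countably many jumps of the nondecreasing function $\Gamma$.

For some tests a classical construction suffices. Call two decision nodes *siblings* if the same decision nodes lie strictly above them. Call a test *factored* if $\sigma$ makes mutually independent choices in the different classes of siblings. One can then use a multi-prover system [Feige, 1998] separately in each class, much as in the recursive construction of Halperin and Krauthgamer [2003].

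**Proposition 1.** *If $(p,\hat p)$ is a combination of factored tests, the problem of Theorem 4 is NP-hard.*

At horizon 1 every test is factored, so Theorem 5 needs only P ≠ NP. For additive rules, $\kappa$ is then a correlation gap in the sense of Agrawal et al. [2010]. From horizon 2 on, factored tests are not enough.

**Example 2.** *Code the pairs $(a,b)\in\{1,\dots,8\}^2$ as utilities. There are three states, and the DM first learns whether the state is $\omega_3$. If it is, she chooses a pair. Otherwise she chooses $a$, learns the state, and chooses $b$. Let $\sigma$ draw a uniform pair and play it everywhere.*

**Proposition 2.** *The pair of Example 2 is strictly separated by a linear inequality from all combinations of factored tests.*

The difficulty is perfect recall. Whatever information lets an early decision agree with a distant one is inherited by all the decisions below it, and they can use it to agree with one another. The proof of Theorem 4 therefore gives each decision node its part of the correlation in encrypted form. The encrypted signals along any path are independent noise, and a solution of the projection game is needed to exploit them.

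## 4 THRESHOLDS OF PARTICULAR DECISION RULES

This section concerns additive rules. Its lower bounds use factored tests, so ETH is not needed.

### 4.1 THE TRACTABLE RULES

**Theorem 6.** *Let $\mathbf f$ be computable in polynomial time. If there are functions $g_n$ such that $\mathbf f(X)=\sum_{x\in X}g_{|X|}(x)$ for all $X$, an optimal strategy can be found in polynomial time. Otherwise, approximating $\mathrm{OPT}$ within some additive constant is NP-hard, already with horizon 1, bounded width and finitely many utilities.*

Call $\mathbf f$ *idempotent* if $\mathbf f(\{x,\dots,x\})=x$. In the first case this forces $g_n(x)=x/n$. Thus, unless P = NP, the pignistic rule [Smets and Kennes, 1994] is the only additive rule with an idempotent aggregator that can be optimized in polynomial time.

### 4.2 CHOQUET-LIKE RULES

Let $\{0,1\}\subseteq U\subseteq\mathbb Q_{\ge0}$, and define
$$\rho_0=1,\qquad \rho_h=1-e^{-\rho_{h-1}}.$$
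Thus $\rho_1\approx0.632$, $\rho_2\approx0.469$ and $\rho_3\approx0.374$. The next result concerns the rule of Jaffray [1989] with a constant Hurwicz index.

**Theorem 7.** *Let $\mathbf f=\alpha\min+(1-\alpha)\max$ with rational $\alpha\in[0,1]$. For finite $h$ and $k=\infty$,*
$$\kappa=\min\{1-\alpha,\ \rho_h\}.$$
*This ratio is achieved in polynomial time, and achieving any greater constant is NP-hard.*

The case $\alpha=0$, $h=1$ is the familiar $1-1/e$ threshold for coverage.

Fargier and Pomeret-Coquot [2024] also suggest medians and other ordered weighted averages (OWAs). An OWA is a convex combination of the sorted elements of $X$.

**Proposition 3.** *Let $k$ be finite and $h$ arbitrary. Suppose that on multisets of each size $n\le k$, $\mathbf f$ is an OWA with rational weights that gives weight $w_n$ to the largest element. If all $w_n$ are positive, the ratio $\min_n w_n/n$ is achieved in polynomial time. Otherwise, achieving any positive constant ratio is NP-hard.*

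| Aggregator | Rule | Width | Best ratio |
|---|---|---|---|
| mean | pignistic | any | $1$ |
| min | Choquet | $k\ge2$ | $0$ |
| median | median-based | $k\ge3$ | $0$ |
| max | optimistic Choquet | $k=\infty$ | $\rho_h$ |
| $\alpha\min+(1-\alpha)\max$ | Jaffray–Hurwicz | $k=\infty$ | $\min\{1-\alpha,\rho_h\}$ |

Table 1: Best constant ratios in polynomial time at horizon $h$, for nonnegative utilities, if P ≠ NP.

## 5 CONCLUSION

The aggregator of an XEU rule was introduced to describe behavior under total ignorance. We have shown that, under ETH and the conditions of Theorem 2, this behavior also fixes how well the rule can be optimized for arbitrary belief functions. For finite parameters, the same Kuhn set governs all continuous rules.

Two questions remain open. The first is whether P ≠ NP can replace ETH in Theorem 4. The second is whether a similar description exists for signed masses, or for mass functions based on other operators.

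## A PROOFS FOR SECTION 2 (BACKGROUND AND MOTIVATIONS)

**Theorem 1** (Hardness of projection games).

*Proof.* We recall the standard derivation. For some $\gamma>0$, consider distinguishing satisfiable systems of binary constraints from systems in which every assignment violates at least a fraction $\gamma$ of the constraints. This is NP-hard over a constant alphabet [Arora et al., 1998]. Under ETH, with $n$ variables and unrestricted alphabets, it cannot be done in time $F(n)N^{O(1)}$ [Guruswami et al., 2024, Theorem 1.2].

We may assume that each single constraint is satisfiable. Take the constraints as questions, label each by its satisfying pairs, and project onto its two variables. The value is either 1 or at most $1-\gamma/2$. The $t$-fold parallel repetition has $n^t$ variables, and its value is either 1 or at most $(1-\gamma^2/64)^t$ [Dinur and Steurer, 2014, Corollary 1.2]. Take $t$ to be a large constant. □

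Below, questions and variables are always drawn according to the uniform distribution on $R$.

**Lemma 1.** *Draw $j$, and then draw $e,e'$ independently given $j$. For any labelings $b,b'$, the probability that $\pi_{e,j}(b(e))=\pi_{e',j}(b'(e'))$ is at most the value of the game.*

*Proof.* For each $j$, draw $e'_j$ given $j$ and set $w(j)=\pi_{e'_j,j}(b'(e'_j))$. The probability in question is the expected fraction of pairs satisfied by $(b,w)$. □

## B PROOFS FOR SECTION 3 (FROM TOTAL IGNORANCE TO APPROXIMABILITY)

### B.1 THE ALGORITHMS

Let $N$ be the input size. We may make all observation nodes binary without changing the strategies or their profiles.

**Theorem 2** (Additive rules).

*Proof.* If $U$ or $k$ is finite, let the *summary* of a multiset be the multiset itself. In the third case, let it be the pair of its extreme elements, with a special symbol for the empty multiset. In all cases, only polynomially many summaries can occur, and a summary determines $\mathbf f$. The summary $t_1\uplus t_2$ of a union is computed from those of its parts.

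*The linear program.* For each focal set $B$ and node $v$, compute bottom-up the summaries $t$ that the subtree at $v$ can produce on $B\cap\Omega_v$. Introduce a variable $x_B(v,t)\ge0$ for each of them, and let $x_B(v,t)=0$ for other $t$. Introduce variables $y(v)$ common to all focal sets. At each observation node, introduce variables $x_B(v,t_1,t_2)\ge0$. Impose
$$y(\mathrm{root})=1,\qquad \sum_t x_B(v,t)=y(v).$$
At a decision node $d$, impose $x_B(d,t)=\sum_a x_B(a,t)$, where $a$ ranges over the children. At an observation node $v$ with children $v_1,v_2$, impose
$$x_B(v_1,t_1)=\sum_{t_2}x_B(v,t_1,t_2),\qquad x_B(v_2,t_2)=\sum_{t_1}x_B(v,t_1,t_2),$$
$$x_B(v,t)=\sum_{t_1\uplus t_2=t}x_B(v,t_1,t_2).$$
Maximize $\sum_Bm(B)\sum_tx_B(\mathrm{root},t)\mathbf f(t)$. Every strategy gives a 0/1 solution, which records the allowed nodes and their summaries. So the optimum is at least OPT.

*Solutions give points of the Kuhn set.* Fix a rational feasible solution and a focal set $B$. Tag the root with a summary drawn from $x_B(\mathrm{root},\cdot)$, and continue downwards:

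- at a decision node $d$ with tag $t$, select the child $a$ with probability $x_B(a,t)/x_B(d,t)$ and tag it with $t$;
- at an observation node $v$ with tag $t$, tag the children with a pair satisfying $t_1\uplus t_2=t$, drawn with probability $x_B(v,t_1,t_2)/x_B(v,t)$.

At untagged decision nodes, select the first child. This defines a mixed strategy $\sigma_B$. By downward induction, $v$ receives tag $t$ with probability $x_B(v,t)$. By upward induction, each tag is the true summary of its subtree. The tagged nodes are the allowed ones, so $y_{\sigma_B}=y$. Hence all the $\sigma_B$ have the same behavior version $\beta$.

Restricting the states to $B$ turns $(T,\sigma_B)$ into a test in $\mathcal C_{h,k}$. Averaging the pairs of these tests with weights $m(B)$ gives
$$(p,p_\beta)\in\mathcal K_{h,k},\tag{1}$$
where $\Psi(p)$ is the objective value. At an optimal solution $\Psi(p)\ge\mathrm{OPT}$. Therefore $\Psi(p_\beta)\ge\Gamma(\mathrm{OPT})$, and $\Psi(p_\beta)\ge\kappa\cdot\mathrm{OPT}$ when $\kappa$ is defined.

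*Rounding.* By additivity, $\Psi(p_\beta)$ is the expected score of a strategy drawn from $\beta$. Under independent choices, the distribution of each summary is computed bottom-up, by mixtures at decision nodes and convolutions at observation nodes. The product of the denominators of the choice probabilities is a common denominator, so this takes polynomial time. We can thus fix the choices one at a time without decreasing the expected score. □

**Theorem 3** (Continuous rules).

*Proof.* Let $\mathcal X$ be the finite set of multisets of size at most $k$, and let $\delta>0$ be a small rational. Call a decision node $d$ *heavy* if the focal sets meeting $\Omega_d$ have total mass greater than $\delta$, and *light* otherwise. Every decision node above a heavy node is heavy.

For a given strategy, each state belongs to $\Omega_d$ for at most $h$ allowed decision nodes $d$. So a strategy allows at most $hk/\delta$ heavy nodes. Process the remaining heavy nodes from the top down, selecting a child of each and deleting its other subtrees. This can be done in at most $N^{hk/\delta}$ ways, and every strategy survives in one of the resulting pruned trees.

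For each pruned tree and each $g\in(\delta\mathbb Z\cap[0,1])^{\mathcal X}$, look for a feasible solution of the program above with the additional linear constraints
$$\|p-g\|\le\delta,\qquad p=\sum_Bm(B)\,x_B(\mathrm{root},\cdot).$$
Each solution satisfies (1). If $s^*$ is optimal, one of the solutions found has $\|p-p_{s^*}\|\le2\delta$.

Now draw $s$ from the corresponding $\beta$. Heavy nodes have a single child in the pruned tree, so the sets $\Omega_d$ of the topmost light nodes are disjoint. A focal set $B$ meets at most $k$ of them, and $\chi_s(B)$ depends only on the choices in the corresponding subtrees. Hence $\chi_s(B)$ is independent of $\chi_s(B')$, except for sets $B'$ of total mass at most $k\delta$. Expanding the variance of each $p_s(X)$ gives
$$\mathbb E\sum_{X}\big(p_s(X)-p_\beta(X)\big)^2\le|\mathcal X|k\delta.$$
Conditional expectations of this sum involve only the joint distributions of pairs $(\chi_s(B),\chi_s(B'))$, which are again computed bottom-up. We therefore find $s$ with $\|p_s-p_\beta\|\le\sqrt{|\mathcal X|k\delta}$.

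The rule is uniformly continuous on the distributions over $\mathcal X$. For $\delta$ small enough, one of the strategies found thus scores at least $\Gamma(\mathrm{OPT}-\varepsilon)-\varepsilon/3$. Return the best of them according to a fixed finite table that approximates $\Psi$ within $\varepsilon/3$. □

### B.2 THE LOWER BOUND

Fix a test with states $\Omega$, tree $T$ and mixed strategy $\sigma$. Let $D$ be its set of decision nodes, and write $d'\prec d$ when $d'$ lies strictly above $d$.

A *protocol* consists of:

- a random seed $r$, with finitely many values and positive rational probabilities;
- for each $d\in D$, a signal $Q_d(r)$, each value of which has a finite nonempty set of answers;
- for each answer $A$ to $Q_d(r)$, a child $M_d(r,A)$ of $d$.

A *policy* gives, for each $d$, an answer $A_d$ as a function of the signals $(Q_{d'})_{d'\preceq d}$. It induces a mixed strategy of $T$, namely the distribution of the strategy $s_r:d\mapsto M_d(r,A_d)$.

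**Lemma 2.** *In time polynomial in the size of a protocol, one can build a sequential problem whose strategies have exactly the profiles induced by policies. It has the horizon and utilities of $T$, and all its focal sets have size $|\Omega|$.*

*Proof.* The states are the pairs $(r,\omega)$. The focal sets are the sets $\{r\}\times\Omega$, with mass $\Pr(r)$. Transform $T$ recursively. Leaves are kept, and observation nodes read $\omega$ as before. A decision node $d$ is replaced by three levels:

1. an observation of $Q_d(r)$;
2. a decision among the answers $A$ to that signal;
3. an observation of $M_d(r,A)$, leading to a transformed copy of that child's subtree.

States incompatible with the observed signal are routed arbitrarily. Since $T$ is fixed, the size is polynomial.

The copies of $d$ are indexed by the signals at the nodes $d'\preceq d$ and the answers at the nodes $d'\prec d$. So a policy defines a strategy. Conversely, a strategy defines a policy, by substituting its earlier answers from the top down. In both directions, the utility reached in state $(r,\omega)$ is $\chi_{s_r}(\omega)$. □

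The next lemma shows that $\sigma$ can be made to look like independent noise along every path.

**Lemma 3.** *There are an integer $q\ge2$, maps $\lambda_d$ from $\mathbb Z_q$ to the children of $d$, and a rational distribution $\nu$ on $\mathbb Z_q^D$ such that:*

1. *under $\nu$, each $z_d$ is uniform and independent of $(z_{d'})_{d'\prec d}$;*
2. *the random strategy $d\mapsto\lambda_d(z_d)$ has profile $p_\sigma$ if $z\sim\nu$, and profile $p_{\hat\sigma}$ if $z$ is uniform.*

*Proof.* Let $\beta_d$ be the distribution of the choice of $\hat\sigma$ at $d$. Draw a strategy from $\sigma$. At every decision node $d$ that it does not allow, redraw the choice independently from $\beta_d$. This changes neither the allowed nodes nor the utilities reached.

Given the resulting choices above $d$, the choice at $d$ has distribution $\beta_d$. Indeed, exactly one configuration of these choices allows $d$. For that configuration the claim is Definition 4, and for the others the choice at $d$ has been redrawn.

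Let $q\ge2$ be a common denominator of the $\beta_d$, and let $\lambda_d$ send the uniform distribution to $\beta_d$. Independently for each $d$, draw $z_d$ uniformly among the preimages of the choice at $d$. The distribution $\nu$ of $z$ has both properties. □

**Theorem 4** (Every point of the Kuhn set is hard).

The proof borrows random masking from private information retrieval [Chor et al., 1998], and the parallel treatment of code positions from parameterized PCPs [Guruswami et al., 2024]. As in [Håstad, 2001, Austrin and Håstad, 2013], closeness to uniformity is shown one character at a time.

*Proof.* It suffices to treat one test. For a convex combination, build the problems of all its tests from the same game. Take their disjoint union, scale the masses, and add a root that observes the component. The profiles then combine with the required weights.

Choose $\eta\in(0,1)$ with $q^{|D|}\sqrt{2\eta}\le\varepsilon$, and take a game as in Theorem 1.

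*A code.* Fix an alphabet $\Sigma$ with $|\Sigma|\ge4^{1/\eta}$, and let $\ell=\max\{1,\lceil\log_2|\Lambda|\rceil\}$. A word of $\Sigma^\ell$ agrees in more than $\eta\ell$ positions with at most $2^\ell|\Sigma|^{(1-\eta)\ell}\le2^{-\ell}|\Sigma|^\ell$ words. A greedy search thus finds, in polynomial time, a map $C:\Lambda\to\Sigma^\ell$ under which distinct labels agree in at most $\eta\ell$ positions.

*The protocol.* The seed has the following independent parts:

- a uniform position $i\in\{1,\dots,\ell\}$;
- for every $\tau\in\Sigma^J$, a sample $(\theta_d(\tau))_{d\in D}$ from $\nu$;
- for every $d\in D$, a uniform pair $(e_d,j_d)\in R$ and a uniform function $H_d:\Sigma\to\mathbb Z_q$.

The signal at $d$ is $(e_d,\Phi_d)$, where $\Phi_d:\Sigma^J\to\mathbb Z_q$ is the masked table
$$\Phi_d(\tau)=\theta_d(\tau)-H_d(\tau_{j_d}).$$
An answer is a pair $(b,x)\in\Lambda_{e_d}\times\mathbb Z_q^\ell$. It leads to the child $\lambda_d(z_d)$, where
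$$z_d=x_i+H_d\big(C(\pi_{e_d,j_d}(b))_i\big).$$
Each signal has $N^{O(1)}$ answers, because $\ell=O(\log N)$. There are at most $q^{|D||\Sigma|^{|J|}}N^{O(1)}$ seeds. By Lemma 2, the sequential problem is built in time $F(|J|)N^{O(1)}$ for a computable $F$. By Theorem 1, it remains to show that the two cases for the game give the two cases of the theorem.

*Value 1.* Let $(b,w)$ satisfy all pairs. For each position $n$, put $\tau^n=(C(w(j))_n)_{j\in J}$. At $d$, answer with the label $b(e_d)$ and the vector given by $x_n=\Phi_d(\tau^n)$. The mask cancels, so $z_d=\theta_d(\tau^i)$ for all $d$. Hence $z\sim\nu$, and the profile is $p_\sigma$.

*Value at most $\eta$.* Fix any policy, a primitive $q$-th root of unity $\zeta$, and a nonzero $\xi\in\mathbb Z_q^D$. We prove that
$$\big|\mathbb E\,\zeta^{\xi\cdot z}\big|\le\sqrt{2\eta}.\tag{2}$$

Choose $d$ with $\xi_d\neq0$ and $\xi_{d'}=0$ for all $d'\succ d$. Abbreviate $(e_d,j_d,H_d)$ to $(e,j,H)$, and put
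$$G=\prod_{d'\ne d}\zeta^{\xi_{d'}z_{d'}},\qquad Y=(\theta_{d'},e_{d'},j_{d'},H_{d'})_{d'\prec d}.$$
The variable $Y$ determines all the signals above $d$.

No node contributing to $G$ sees the signal at $d$. Therefore $(G,Y,\theta_d,i)$ is independent of $(e,j,H)$. Let $g=\mathbb E[G\mid Y,\theta_d,i]$, so that $|g|\le1$. Since $z_d$ is a function of $(Y,\theta_d,i,e,j,H)$,
$$\mathbb E\,\zeta^{\xi\cdot z}=\mathbb E\big[g\,\zeta^{\xi_dz_d}\big].$$

By Lemma 3, the table $\theta_d$ is uniform and independent of $(Y,i,e,j,H)$. The same is then true of its translate $\Phi_d$. Consequently the five variables
$$Y,\quad\Phi_d,\quad i,\quad(e,j),\quad H$$
are mutually independent.

Condition on $Y$ and $\Phi_d$. The answer at $d$ is now a function $(b(e),x(e))$ of $e$ alone. Since $\theta_d(\tau)=\Phi_d(\tau)+H(\tau_j)$, the variable $g$ becomes a function $g_{j,i}(H)$ that does not depend on $e$. For $t\in\Sigma$, define
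$$\gamma_{j,i}(t)=\mathbb E_H\big[g_{j,i}(H)\,\zeta^{\xi_dH(t)}\big],\qquad P_{j,i}(t)=\Pr_{e\mid j}\big[C(\pi_{e,j}(b(e)))_i=t\big].$$
The functions $H\mapsto\zeta^{\xi_dH(t)}$, $t\in\Sigma$, are orthonormal because $\xi_d\ne0$. Bessel's inequality gives $\sum_t|\gamma_{j,i}(t)|^2\le1$.

Average over $H$ first, note that $|\zeta^{\xi_dx(e)_i}|=1$, and apply Cauchy–Schwarz:
$$\Big|\mathbb E\big[g\,\zeta^{\xi_dz_d}\mid Y,\Phi_d\big]\Big|\le\mathbb E_{j,i}\sum_tP_{j,i}(t)\,|\gamma_{j,i}(t)|\le\Big(\mathbb E_{j,i}\sum_tP_{j,i}(t)^2\Big)^{1/2}.$$
The last expectation is the probability that two questions, drawn independently given $j$, yield codewords that agree at position $i$. Their projected labels coincide with probability at most $\eta$, by Lemma 1. Distinct labels agree at $i$ with probability at most $\eta$. This proves (2).

By Fourier inversion, the probability of each value of $z$ differs from $q^{-|D|}$ by at most $\sqrt{2\eta}$. So the probability of every event is within $\varepsilon$ of its uniform probability. By Lemma 3, the profile is within $\varepsilon$ of $p_{\hat\sigma}$. □

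**Theorem 5** (Optimality).

*Proof.* For the first claim, choose $(p,\hat p)\in\mathcal K_{h,k}$ with $\Psi(p)\ge c$ and $\Psi(\hat p)<c'$. The profiles of the problems in Theorem 4 are supported in a finite set that does not depend on $\varepsilon$. By continuity, for small rational $\varepsilon$, all such profiles within $\varepsilon$ of $\hat p$ score less than $c'$. The two cases of Theorem 4 then give $\mathrm{OPT}\ge c$ and $\mathrm{OPT}<c'$.

For the second claim, let $\kappa'>\kappa$. Choose a pair with $\Psi(\hat p)<\kappa'\Psi(p)$, and choose $\varepsilon$ so that this inequality persists within $\varepsilon$ of $\hat p$. An algorithm of ratio $\kappa'$ returns a profile outside this neighborhood in the first case of Theorem 4, and inside it in the second. It would thus distinguish them. □

**Proposition 1** (Factored tests).

*Proof.* Again one test suffices. Use a game with constant label sets and $\eta$ such that $|D|^2\eta\le\varepsilon$. Independently for each sibling class $S$, draw a variable $j_S$, and then questions $e_d$, $d\in S$, independently given $j_S$. For every label $l\in\Lambda$, also draw an independent sample $\theta_S(l)$ of the choices of $\sigma$ on $S$.

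The signal at $d\in S$ is $e_d$. An answer $b\in\Lambda_{e_d}$ leads to the child that $\theta_S(\pi_{e_d,j_S}(b))$ selects at $d$. This protocol has polynomial size.

If the value is 1, a satisfying labeling makes all members of a class read the same sample. Since $\sigma$ is factored, the induced mixed strategy is $\sigma$.

Suppose the value is at most $\eta$, and fix a policy. Two siblings inherit the same signals, and these are independent of the draws for their class. Conditioning on them and using Lemma 1, the siblings' projected labels coincide with probability at most $\eta$.

So, except with probability $|D|^2\eta$, all nodes read different samples. The samples are independent of the questions and variables. On this event the choices are therefore independent, with the marginals of $\sigma$. Because $\sigma$ is factored, these marginals are those of $\hat\sigma$ wherever $y_\sigma(d)>0$. The other nodes are almost surely not allowed. Hence the profile is within $\varepsilon$ of $p_{\hat\sigma}$. □

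**Proposition 2** (Factored tests do not suffice).

*Proof.* Let $Z$ be the set of multisets of three distinct pairs, exactly two of which share their first coordinate. Let $u(p)$ be the mass that $p$ gives to nonconstant multisets. In Example 2, $u(p_\sigma)=0$ and $p_{\hat\sigma}(Z)=(7/8)^2>3/4$. We show that every factored test satisfies
$$p_{\hat\sigma}(Z)\le3/4+2u(p_\sigma).$$
Only tests with three states matter. Write $u=u(p_\sigma)$, and group the states by the first decision node or leaf they meet.

*One group.* A leaf gives $p_{\hat\sigma}(Z)=0$. At a decision node, condition on the choice and use induction on the factored test in the selected subtree.

*Two groups,* say $\{\omega_1,\omega_2\}$ at $v$ and $\{\omega_3\}$ elsewhere. The choices strictly below $v$ are independent of all the others. Redraw them according to $\hat\sigma$. By Kuhn's equivalence in each subtree of $v$, this preserves the joint distribution of the utilities at $\omega_n$ and $\omega_3$, for $n=1$ and for $n=2$. So under $\hat\sigma$, the utilities at $\omega_1$ and $\omega_2$ differ with probability at most $2u$.

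*Three groups.* Under $\hat\sigma$ the three utilities are independent, and their distributions are within total variation $u$ of one another. For identical distributions, $Z$ has probability at most $3\sum_aP_a^2(1-P_a)\le3/4$, where $P_a$ is the probability of first coordinate $a$. The bound follows. □

## C PROOFS FOR SECTION 4 (THRESHOLDS OF PARTICULAR DECISION RULES)

For factored tests, the argument of Theorem 5 applies with Proposition 1 in place of Theorem 4, and it yields NP-hardness.

**Theorem 6** (Dichotomy).

*Proof.* In the first case, $g_n(x)=\mathbf f(\{x,\dots,x\})/n$ is computable. Give a leaf $v$ of utility $x$ the reward $\sum_Bm(B)\,|B\cap\Omega_v|\,g_{|B|}(x)$. The score of a strategy is the total reward of its allowed leaves. It is maximized by summing at observation nodes and maximizing at decision nodes.

For the second case, view $\mathbf f$ as a symmetric function of $n\ge2$ arguments. Suppose that
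$$\mathbf f(x,x,Z)+\mathbf f(y,y,Z)=2\,\mathbf f(x,y,Z)\tag{3}$$
for all $x,y\in U$ and $Z\in U^{n-2}$. Then $\mathbf f(x,y,Z)-\mathbf f(x',y,Z)$ does not depend on $y$. By symmetry, it depends on none of the other $n-1$ arguments. Changing the arguments one at a time gives $\mathbf f(X)=\sum_{x\in X}g_n(x)$ for some $g_n$.

So in the second case, (3) fails for some $x,y,Z$. Take Example 1 with utilities $x$ and $y$, and add states that receive the fixed utilities $Z$. The strategies $\sigma$ and $\sigma'$ have different scores, and their common behavior version scores the average of the two. One of them thus scores strictly more than its behavior version. The test has horizon 1, so Proposition 1 applies. □

**Theorem 7** (The Hurwicz rule).

*Proof.* *Lower bound on $\kappa$.* For nonnegative utilities, $\mathbf f(X)=\int_0^\infty\mathbf f(X^t)\,dt$, where $X^t$ replaces each element $x$ by the indicator of $x>t$. So it suffices to consider tests with utilities 0 and 1. Say that a state *succeeds* if it receives 1.

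Under $\sigma$, let $A$ be the probability that all states succeed and $S$ the probability that some state does. Let $\hat S$ be the latter probability under $\hat\sigma$. We claim that, for horizon at most $h$,
$$\hat S\ge A+\rho_h(S-A).\tag{4}$$
For $h=0$ there is no decision, and $\hat S=S$.

Let $h\ge1$ and $\rho=\rho_{h-1}$. Group the states by the first decision node or leaf they meet, and define $A_j,S_j,\hat S_j$ for each nonempty group $j$. At a decision node, $\sigma$ and $\hat\sigma$ select each child with the same probability. Below a child of positive probability, $\hat\sigma$ is the behavior version of $\sigma$ conditioned on that child. The induction hypothesis, averaged over the children, gives
$$\hat S_j\ge A_j+\rho(S_j-A_j)\ge A+\rho(S_j-A),$$
since $A_j\ge A$. The same inequality holds at a leaf.

If $A=1$, this gives (4). Otherwise put
$$x_j=\frac{S_j-A}{1-A},\qquad x=\frac{S-A}{1-A}\in[0,1].$$
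The number $S_j-A$ is the probability that some state of group $j$ succeeds while not all states of $\Omega$ do. The union bound therefore gives $\sum_jx_j\ge x$. The groups are independent under $\hat\sigma$, so
$$1-\hat S\le\prod_j(1-A)(1-\rho x_j)\le(1-A)e^{-\rho x}\le(1-A)\big(1-(1-e^{-\rho})x\big).$$
The last step is the convexity of $x\mapsto e^{-\rho x}$ on $[0,1]$. This proves (4).

The score of $\sigma$ is $A+(1-\alpha)(S-A)$. The score of $\hat\sigma$ is at least
$$(1-\alpha)\hat S\ge(1-\alpha)A+\rho_h(1-\alpha)(S-A).$$
Comparing term by term gives $\kappa\ge\min\{1-\alpha,\rho_h\}$.

*The bound $\kappa\le1-\alpha$.* The DM observes one of $n$ states and chooses 0 or 1. Let $\sigma$ choose 1 everywhere with probability $1-\delta$, and 0 everywhere otherwise. Its score is $1-\delta$. The score of $\hat\sigma$ is at most $1-\alpha+\alpha(1-\delta)^n$. Let $n\to\infty$ and then $\delta\to0$.

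*The bound $\kappa\le\rho_h$, for $\alpha<1$.* Let $\Omega=\{1,\dots,n\}^h$ with $n\ge2$. At each stage the DM observes the next coordinate, and either stops with utility 0 or continues. Continuing $h$ times yields 1. Independently in each class of $n$ siblings, let $\sigma$ continue at exactly one uniformly chosen node. Exactly one state succeeds, so $\sigma$ scores $1-\alpha$.

Under $\hat\sigma$, every node continues independently with probability $1/n$. The probability that some state succeeds is $a_h$, where $a_0=1$ and $a_t=1-(1-a_{t-1}/n)^n$. Thus $a_h\to\rho_h$ as $n\to\infty$. All states succeed with probability at most $1/n$. The ratio of the scores therefore tends to $\rho_h$.

Both families of tests are factored, which gives the NP-hardness. Theorem 2 gives the algorithm. □

**Proposition 3** (Ordered weighted averages).

*Proof.* For a nonnegative multiset $X$ of size $n$,
$$\frac{w_n}{n}\sum_{x\in X}x\le\mathbf f(X)\le\sum_{x\in X}x.$$
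By Kuhn's equivalence, the sum has the same expectation under $\sigma$ and $\hat\sigma$. So $\kappa\ge\min_nw_n/n$, and Theorem 2 applies.

If $w_n=0$, let the DM observe one of $n$ states and choose 0 or 1. Let $\sigma$ choose 1 everywhere with probability $\delta$, and 0 everywhere otherwise. It scores $\delta$. The aggregator vanishes unless at least two states receive 1, so $\hat\sigma$ scores at most $n^2\delta^2$. These tests are factored, and their ratio tends to 0 with $\delta$. □
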